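\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

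\title{A square-root law for Riemannian Hamiltonian Monte Carlo\\ on curved ridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian Manifold Hamiltonian Monte Carlo (RMHMC) uses a position-dependent mass matrix to follow the geometry of the target measure. Reversibility checks make it unbiased for every time step and every solver of its implicit equations. We determine how much this freedom can gain for targets concentrated within a distance $\delta$ of a compact submanifold. With the Generalized St\"ormer--Verlet scheme and a normal mass of order $1/\eps$, the optimal number of integration steps needed to mix from a warm start is $\max(\eps^{-1/2},\eps^{1/2}/\delta)$, up to subpolynomial factors. The upper bound holds in any codimension. The lower bound holds for all time steps and trajectory lengths, once divergent trajectories and macroscopic single steps are discarded. It covers every solver on every compact hypersurface, and fixed-point solvers in higher codimension under a curvature condition. The Fisher metric $\eps=\delta^2$ thus costs $\delta^{-1}$, as does Euclidean HMC, whereas a mass comparable to its square root costs $\delta^{-1/2}$. On strictly convex hypersurfaces, we also show that no mass matrix improves on $\delta^{-1/2}$, as long as the steps are stable for fixed-point iterations and regular in a sense which, in the plane, only bounds their kinetic energy.
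\end{abstract}

\section{Introduction}

Probability measures concentrated near a submanifold are common in statistics and in molecular simulation. In a Bayesian inverse problem with accurate data and more unknowns than observations, the posterior lies along the set of parameters which fit the data. In a molecule, stiff bonds confine the Gibbs measure near a constraint manifold. Both situations are described by
\begin{equation}\label{eq:target}
\pi(\dd q)\propto \e^{-V(q)}\,\dd q,\qquad V(q)=V_0(q)+\frac{|f(q)|^2}{2\delta^2},\qquad f\colon\R^m\to\R^k,
\end{equation}
which we call a \emph{ridge} of width $\delta$ around $M=f^{-1}(0)$. Hamiltonian Monte Carlo (HMC) with a constant mass uses time steps of order $\delta$, and hence about $1/\delta$ steps to travel along $M$.

Such geometries are a main motivation for Riemannian Manifold HMC (RMHMC)~\cite{GC,BCP}. Given a mass matrix $G(q)$ with inverse $D(q)$, this method samples $\mu=Z^{-1}\e^{-H}\dd q\,\dd p$, where
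\begin{equation}\label{eq:H}
H(q,p)=V(q)+\tfrac12\ln\det G(q)+K(q,p),\qquad K(q,p)=\tfrac12p^\T D(q)p .
\end{equation}
The position marginal of $\mu$ is $\pi$. Proposals are computed with the Generalized St\"ormer--Verlet (GSV) scheme, which for a time step $h>0$ reads
\begin{equation}\label{eq:GSV}
P=p-\frac h2\nabla_qH(q,P),\qquad q'=q+\frac h2\bigl(D(q)+D(q')\bigr)P,\qquad p'=P-\frac h2\nabla_qH(q',P).
\end{equation}
The first two equations are implicit, and their solution need not exist or be unique. Leli\`evre, Santet and Stoltz~\cite{LSS} proved that a reversibility check, in the spirit of~\cite{ZHG,LRS}, makes the method unbiased for all $h$ and for general solvers; see also~\cite{NDD}. The time step, the solver and the mass can therefore be chosen for efficiency alone. They illustrated this on a thin annulus, where an anisotropic mass reduces the error by a factor between $2$ and $2.5$. We ask how large the gain can be as $\delta\to0$, when all these choices are optimized.

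The natural mass matrices for~\eqref{eq:target} are
\begin{equation}\label{eq:Geps}
G_\eps(q)=I+\eps^{-1}\nabla g(q)\nabla g(q)^\T,\qquad \delta^2\leqslant\eps\leqslant1,
\end{equation}
where $g=0$ is an equation for $M$. They include the choice made in~\cite{LSS}. For $g=f$ and $\eps=\delta^2$, one obtains the metric recommended in~\cite{GC}, namely the Fisher information plus the precision of a standard Gaussian prior. This \emph{Fisher metric} equals $|\dd q|^2+|\dd u|^2$ with $u=f/\delta$. It converges to a product metric on $M\times\R^k$, so the exact dynamics has no fast time scale in these variables. One could hope for a cost independent of $\delta$.

\paragraph{Main results.}
We measure the cost by the number of GSV steps needed to mix from a warm start, and set
\begin{equation}\label{eq:rho}
\rho=\min\left(\sqrt\eps,\ \delta/\sqrt\eps\right).
\end{equation}
\begin{itemize}
\item With the mass $G_\eps$, the cost is at least $\rho^{-1}$ up to a power of $|\ln\delta|$, whatever the time steps, the trajectory lengths and the momentum refreshment (Theorem~\ref{thm:lower}). For $k=1$ this holds for every compact $M$ and every solver, even one which selects the best among all nearby roots of~\eqref{eq:GSV}. For $k\geqslant2$ it holds under a curvature condition, for the roots which are stable under fixed-point iterations.
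\item In any codimension, RMHMC with fixed-point iterations and suitable random trajectory lengths has cost $\rho^{-1}\delta^{-o(1)}$ (Theorem~\ref{thm:upper}).
\item On a strictly convex hypersurface, every $C^2$ mass matrix, with arbitrary dependence on $\delta$, costs at least $\delta^{-1/2}|\ln\delta|^{-1/4}$ if the steps are stable and regular in the sense of Definition~\ref{def:steps} (Theorem~\ref{thm:all}).
\end{itemize}
For $\eps=\delta^\beta$, the first two results give the optimal cost
\[
\delta^{-\max(\beta/2,\;1-\beta/2)+o(1)},\qquad 0\leqslant\beta\leqslant2 .
\]
The Fisher metric ($\beta=2$) thus has the same exponent as a mass which ignores $\delta$ ($\beta=0$). The best choice is $\beta=1$, for which $G_\eps$ is comparable to the \emph{square root} of the Fisher metric. Replacing $\delta^{-2}$ by $\delta^{-1}$ in the Fisher metric gives a quadratic speedup, and the third result shows that this is optimal well beyond the family~\eqref{eq:Geps}.

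The dimension is fixed throughout, and only the GSV scheme is considered. The lower bounds assume the usual rejection of trajectories with a divergent energy. Theorem~\ref{thm:lower} also excludes single steps longer than a constant independent of $\delta$, $\eps$ and $h$.

The closest earlier work is by Au, Graham and Thiery~\cite{AGT}. They observed numerically, on a planar example, that RMHMC with the Fisher metric or the SoftAbs metric~\cite{Bet} needs $h\propto\delta$. Difficulties of GSV on banana-shaped targets are also reported in~\cite{BCP,BL}. To our knowledge, no mixing bound for RMHMC was known in this regime, and the advantage of $\eps=\delta$ had not been identified. The masses~\eqref{eq:Geps} appear in the work of Plech\'a\v c and Rousset~\cite{PR}. Both~\cite{PR} and~\cite{AGT} avoid GSV by integrating a constrained system in a larger space, and our lower bounds do not apply to their algorithms. Random walk Metropolis on flat ridges is analyzed in~\cite{BRTP}. Bounds free of the condition number are known for discretized RMHMC on polytopes~\cite{KLSV}, and lower bounds for Euclidean HMC on log-concave targets are given in~\cite{LST}. Finally, a restriction $h\lesssim\sqrt\delta$ is known for the midpoint rule applied to stiff springs~\cite{AR}.

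\paragraph{Outline of the work.}
Section~\ref{sec:setting} defines the algorithms and their cost. The lower bounds are established in Section~\ref{sec:lower}, and an algorithm which attains them is constructed in Section~\ref{sec:upper}. Section~\ref{sec:annulus} explains the mechanism on the annulus. The longer proofs are gathered in Section~\ref{sec:proofs}.

\section{Ridges, numerical flows and sampling cost}\label{sec:setting}

We fix the geometric setting in Section~\ref{sec:geom} and the class of algorithms in Section~\ref{sec:algo}. Section~\ref{sec:cost} relates the cost to the mean length of one step.

\subsection{Target measures and mass matrices}\label{sec:geom}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $V_0\colon\R^m\to[0,\infty)$ and $f,g\colon\R^m\to\R^k$ are smooth, with $1\leqslant k<m$. The set $M=f^{-1}(0)$ is nonempty, compact and connected. On $M$, the function $g$ vanishes and the $m\times k$ matrices $\nabla f$ and $\nabla g$ have rank $k$. Moreover $\liminf_{|q|\to\infty}|f(q)|>0$, and $\exp(-V_0/2-|f|^2/4)$ is integrable.
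\end{assumption}

We always take $\delta$ small enough and $\eps\in[\delta^2,1]$, so that $\delta\leqslant\rho\leqslant\sqrt\delta$. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $V_0,f,g$. The Lebesgue measure of a set $\cY$ is $|\cY|$.

Let $N=\nabla g$. In a fixed tubular neighborhood of $M$, let $\pr$ be the nearest point projection onto $M$, and $\Pi(q)$ the orthogonal projector onto $\ker N(q)^\T$. For $\lambda\in\R^k$, put
\[
A[\lambda]=\sum_{i=1}^k\lambda_i\nabla^2g_i,\qquad W[\lambda]=\Pi A[\lambda]\Pi .
\]
On $M$, the map $W$ is the second fundamental form, up to sign and normalization. For $G=G_\eps$, the matrix $\Gamma=(\eps I+N^\T N)^{-1}N^\T$ satisfies
\begin{equation}\label{eq:decomp}
p=Dp+N\Gamma p,\qquad N^\T Dp=\eps\Gamma p,\qquad \Pi D=\Pi,\qquad K(q,p)\asymp|\Pi p|^2+\eps|\Gamma p|^2
\end{equation}
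near $M$. Since $\det G_\eps=\eps^{-k}\det(\eps I+N^\T N)$, we add a constant to $H$ and write
\[
H=U+K,\qquad U=V+\tfrac12\ln\det(\eps I+N^\T N).
\]

Let $\cK_R=\{V+K\leqslant R^2\}$. Assumption~\ref{ass} gives $|f|\gtrsim\min(\dist(\cdot,M),1)$, hence $\int\e^{-V}\asymp\int\e^{-V/2}\asymp\delta^k$. Under $\mu$, the variable $2K$ is chi-square distributed and independent of $q$. Therefore
\begin{equation}\label{eq:tails}
\mu(\cK_R^c)\lesssim\e^{-R^2/2},\qquad Z\asymp\delta^k\eps^{-k/2},\qquad\inf H\geqslant-C,
\end{equation}
and the first bound holds for any mass matrix. Since $\Pi\nabla f=0$ on $M$, we also have, on $\cK_R$ and for $1\leqslant R\leqslant\delta^{-1/10}$,
\begin{equation}\label{eq:force}
\dist(q,M)+|f|+|g|\lesssim R\delta,\qquad \nabla U=\delta^{-2}(\nabla f)f+O(1),\qquad|\Pi\nabla U|\lesssim R^2 .
\end{equation}

\subsection{Numerical solvers and reversibility checks}\label{sec:algo}

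Here $G$ is any $C^2$ field of positive definite matrices. Write $X=(q,p)$ and $S(q,p)=(q,-p)$. A \emph{step} is a solution $(X,P,X')$ of~\eqref{eq:GSV}. Its \emph{reverse} $(SX',-P,SX)$ is also a step. Let $B(q,P)$ be the Jacobian matrix of $q\mapsto\frac h2D(q)P$. The step is \emph{nondegenerate} if $I+B(q,P)$ and $I-B(q',P)$ are invertible.

A \emph{solver} is a Borel map which, given $h$ and $X$, either fails or returns a nondegenerate step issued from $X$. This step \emph{passes the check} if the solver, applied to $SX'$, returns its reverse. One may in addition test some of the following properties, all of which are invariant under reversal.

\begin{definition}\label{def:steps}
A step is
\begin{itemize}
\item \emph{$r$-local} if $|q'-q|\leqslant r$;
\item \emph{stable} if $B(q,P)$ and $B(q',P)$ have spectral radius at most $1$;
\item \emph{$\Theta$-regular} if $K(q,P)\leqslant\Theta$ and $K(q',P)\leqslant\Theta$ and, when $m\geqslant3$, if moreover $\Theta^{-1}D(q)\leqslant D(q')\leqslant\Theta D(q)$.
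\end{itemize}
\end{definition}

The two fixed-point maps in~\eqref{eq:GSV} have Jacobians $-B(q,P)^\T$ and $B(q',P)$. Every attracting root of the standard implementation~\cite{GC} is therefore stable. Newton's method, used in~\cite{LSS}, can also find unstable roots.

Let $\cB_h$ be the set of $X$ for which the step passes the check and the chosen tests, and let $\varphi_h(X)=X'$ on $\cB_h$. Then $S\circ\varphi_h$ is an involution of $\cB_h$. Nondegenerate steps lie on countably many $C^1$ branches, each of which is symplectic~\cite[Section~2.2]{LSS}. Being injective, $\varphi_h$ thus preserves the Lebesgue measure.

\begin{algorithm}
\caption{RMHMC with reversibility checks and divergence threshold $E\geqslant1$.}\label{alg}
Repeat the following operations.
\begin{enumerate}[label=(\roman*)]
\item Keep $q$ fixed and update $p$ by a Markov kernel which preserves $\mathcal N(0,G(q))$. Call the result $X_0$.
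\item Draw $(h,L)\in(0,\infty)\times\{0,1,\dots\}$ from a prescribed law, independently of the past.
\item Compute $X_{j+1}=\varphi_h(X_j)$ for $0\leqslant j<L$. Discard the trajectory if $X_j\notin\cB_h$ for some $j<L$, or if $\max_jH(X_j)-\min_jH(X_j)>E$.
\item If the trajectory is kept, move to $SX_L$ with probability $\min(1,\e^{H(X_0)-H(X_L)})$. In all other cases stay at $X_0$.
\end{enumerate}
\end{algorithm}

We study Algorithm~\ref{alg}, and call it local, stable or regular when all the steps defining the maps $\varphi_h$ have this property. The kernel in (i) may include a momentum flip and may vary between iterations, so Generalized HMC is covered. The threshold $E$ is the customary safeguard against divergent trajectories~\cite{HG}.

Let $\cB_{h,L}$ be the set of $X_0$ whose trajectory is kept. The map $S\circ\varphi_h^L$ is a volume-preserving involution of this set, so that $\mu$ is invariant. At equilibrium, accepted trajectories are described by the measure
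\[
\nu_{h,L}(\dd X_0)=\mathbf 1_{\cB_{h,L}}(X_0)\min\bigl(1,\e^{H(X_0)-H(X_L)}\bigr)\,\mu(\dd X_0).
\]

\begin{lemma}\label{lem:law}
For $0\leqslant j\leqslant L$ and every Borel set $\cY$,
\[
\nu_{h,L}(X_j\in\cY)\leqslant\min\left(\e^E\mu(\cY),\ Z^{-1}\e^{-\inf H}|\cY|\right).
\]
For $j\in\{0,L\}$, one also has $\nu_{h,L}(X_j\in\cY)\leqslant\mu(\cY)$.
\end{lemma}

\begin{proof}
The map $X_0\mapsto X_j$ is injective and preserves volume. The image of $\nu_{h,L}$ thus has density $Z^{-1}\exp(-\max(H(X_0),H(X_L)))$ at $X_j$. It remains to use $H(X_0)\geqslant H(X_j)-E$.
\end{proof}

\subsection{Cost and mean displacement}\label{sec:cost}

\begin{definition}
Let $n(\Lambda,\gamma)$ be the least $n$ such that, for every initial law bounded by $\Lambda\mu$, the law of the position after $n$ iterations is within total variation distance $\gamma$ of $\pi$. We set $\Cost(\Lambda,\gamma)=n(\Lambda,\gamma)\,\mathbb E[L]$, and $\Cost=\infty$ if there is no such $n$.
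\end{definition}

\begin{lemma}\label{lem:speed}
Fix $q_*\in M$ and a small $r_1>0$. Let $\chi\colon\R^m\to[0,1]$ be Lipschitz, equal to $1$ for $|q-q_*|\leqslant r_1$ and to $0$ for $|q-q_*|\geqslant2r_1$. Set
\[
\mathfrak s=\sup_{h,\;L,\;j<L}\int|\chi(q_{j+1})-\chi(q_j)|\,\dd\nu_{h,L}.
\]
There is $\Lambda_0$, independent of $\delta$ and of the algorithm, such that $\Cost(\Lambda_0,1/4)\geqslant1/(4\Lambda_0\mathfrak s)$.
\end{lemma}

\begin{proof}
As $\delta\to0$, the measure $\pi$ converges weakly to a measure with a positive continuous density on $M$. Hence $\pi(\chi)\leqslant1/2$ for $r_1$ small, and $\pi(\chi=1)\geqslant1/\Lambda_0$ for some $\Lambda_0$. Start from $\mu$ conditioned on $\{\chi=1\}$. The law of the chain remains bounded by $\Lambda_0\mu$, so each iteration changes the mean of $\chi$ by at most $\Lambda_0\mathbb E[L]\mathfrak s$. To mix, this mean has to decrease from $1$ to $3/4$ or less.
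\end{proof}

\section{Lower bounds for arbitrary time steps}\label{sec:lower}

An expansion in powers of $h$ cannot describe all the roots of~\eqref{eq:GSV} for all $h$. We instead expand in the length of the step, in Section~\ref{sec:frame}. This leads to the lower bound for $G_\eps$ in Section~\ref{sec:family}. Arbitrary mass matrices are treated in Section~\ref{sec:all} by a different argument.

\subsection{One step in a moving frame}\label{sec:frame}

Let $G=G_\eps$. Consider a step with $q,q'$ near $M$, and write $\Delta=q'-q$ and $s=|\Delta|$. A prime denotes evaluation at $q'$. Define
\[
a=\tfrac h2DP,\qquad\lambda=\tfrac h2\Gamma P,\qquad a'=\tfrac h2D'P,\qquad\lambda'=\tfrac h2\Gamma'P .
\]
The vectors $a,a'$ are the two half displacements. By~\eqref{eq:GSV} and~\eqref{eq:decomp},
\begin{equation}\label{eq:basic}
\Delta=a+a',\qquad a+N\lambda=a'+N'\lambda',\qquad N^\T a=\eps\lambda,\qquad N'^\T a'=\eps\lambda'.
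\end{equation}
Put $\bar\lambda=(\lambda+\lambda')/2$, $\bar N=(N+N')/2$ and $\Xi=N'-N$. Let $\widehat D=(I+\eps^{-1}\bar N\bar N^\T)^{-1}$, and let $\widehat\Pi$ be the orthogonal projector onto $\ker\bar N^\T$. Then $\widehat\Pi\leqslant\widehat D\leqslant I$, $\widehat\Pi\widehat D=\widehat\Pi$ and $\widehat\Pi=\Pi+O(s)$.

\begin{lemma}\label{lem:frame}
Every step satisfies
\begin{equation}\label{eq:mom}
\tfrac h2p=a+N\lambda-A[\lambda]a+\tfrac{h^2}4\nabla U,\qquad
\tfrac h2p'=a'+N'\lambda'+A'[\lambda']a'-\tfrac{h^2}4\nabla U'.
\end{equation}
If $s$ is smaller than a fixed constant then, uniformly in $h$,
\begin{align}
|\lambda'-\lambda|&\lesssim s|\bar\lambda|+s^2,\label{eq:dl}\\
a-a'&=\widehat D\,\Xi\bar\lambda+O(s^2),\label{eq:da}\\
g(q')-g(q)&=2\eps\bar\lambda+\tfrac12\Xi^\T\widehat D\,\Xi\bar\lambda+O(s^3).\label{eq:land}
\end{align}
\end{lemma}

\begin{proof}
Differentiating $D=G_\eps^{-1}$ gives $\nabla_qK(q,P)=-A[\Gamma P]DP$, whence~\eqref{eq:mom}. The last three relations in~\eqref{eq:basic} are equivalent to
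\begin{gather*}
a-a'=\Xi\bar\lambda+\bar N(\lambda'-\lambda),\\
\bar N^\T(a-a')-\tfrac12\Xi^\T\Delta=\eps(\lambda-\lambda'),\qquad
\bar N^\T\Delta-\tfrac12\Xi^\T(a-a')=2\eps\bar\lambda .
\end{gather*}
The first two equations give $\lambda'-\lambda=(\eps I+\bar N^\T\bar N)^{-1}(\frac12\Xi^\T\Delta-\bar N^\T\Xi\bar\lambda)$. Since $\Xi=O(s)$, this proves~\eqref{eq:dl}. Substitution in the first equation proves~\eqref{eq:da}, because $\widehat D=I-\bar N(\eps I+\bar N^\T\bar N)^{-1}\bar N^\T$. The third equation and the trapezoidal rule $g(q')-g(q)=\bar N^\T\Delta+O(s^3)$ give~\eqref{eq:land}.
\end{proof}

\subsection{The mass matrices $G_\eps$}\label{sec:family}

\begin{theorem}\label{thm:lower}
Let $G=G_\eps$, and assume one of the following:
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $k=1$;
\item the map $\lambda\mapsto W[\lambda]$ is injective at some point of $M$, and the algorithm is stable.
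\end{enumerate}
There are positive constants $r_0,\delta_0,\Lambda_0,c,C$, depending only on $V_0,f,g$, such that for $\delta\leqslant\delta_0$ every $r_0$-local instance of Algorithm~\ref{alg} satisfies
\[
\Cost(\Lambda_0,1/4)\geqslant\frac{c}{(E+|\ln\delta|)^{C}}\,\max\left(\frac1{\sqrt\eps},\frac{\sqrt\eps}{\delta}\right).
\]
If $L\leqslant1$ almost surely, the bound holds with $E=1$ even when no divergence threshold is used.
\end{theorem}

The last statement applies to the one-step HMC and GHMC algorithms of~\cite{LSS}, with any $r_0$-local solver.

In case (B), let $q_*$ be a point where $W$ is injective. In case (A), let $q_*$ be a point of $M$ farthest from the origin. The second fundamental form is definite there, so $W[1]$ is invertible on $\ker N^\T$ near $q_*$. The next proposition states that few phase-space points admit \emph{any} long step which stays on the ridge. It is proved in Section~\ref{sec:proofrare}.

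\begin{proposition}\label{prop:rare}
For every small $r_1>0$, there is $r_0\in(0,r_1]$ with the following property. Let $h>0$, $1\leqslant R\leqslant\delta^{-1/10}$ and $0<\sigma\leqslant r_0$. Let $\cS(\sigma)$ be the set of $X\in\cK_R$ with $|q-q_*|\leqslant3r_1$ from which there is a step, stable in case \textup{(B)}, such that
\[
X'\in\cK_R,\qquad\sigma\leqslant s\leqslant r_0,\qquad|a|\geqslant|a'|.
\]
Then $Z^{-1}|\cS(\sigma)|\lesssim R^C\rho/\sigma$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R^2=2(E+|\ln\delta|)$. By Lemma~\ref{lem:speed}, it suffices to prove $\mathfrak s\lesssim R^C\rho$. We may assume $R\leqslant\delta^{-1/10}$, since $\mathfrak s\leqslant1$ and $\rho\geqslant\delta$.

By Lemma~\ref{lem:law} and~\eqref{eq:tails}, the trajectories for which $X_j$ or $X_{j+1}$ is outside $\cK_R$ have $\nu_{h,L}$-measure $O(\delta)$. Consider any other trajectory with $\chi(q_j)\neq\chi(q_{j+1})$ and $|q_{j+1}-q_j|\geqslant\sigma$. Both positions are within $3r_1$ of $q_*$. Reversal exchanges $|a|$ and $|a'|$, so either $X_j$ or $SX_{j+1}$ belongs to $\cS(\sigma)$. Lemma~\ref{lem:law} and Proposition~\ref{prop:rare} give
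\[
\mathfrak s\lesssim\delta+\int_0^{r_0}\min\left(1,R^C\rho/\sigma\right)\dd\sigma\lesssim R^{C+2}\rho .
\]
If $L\leqslant1$, use the last assertion of Lemma~\ref{lem:law}, which does not rely on the threshold.
\end{proof}

\subsection{Arbitrary mass matrices}\label{sec:all}

The next result requires no bound on the eigenvalues or on the derivatives of $G$. In particular, $G$ may vary across the ridge on the scale $\delta$, as the SoftAbs metric does.

\begin{theorem}\label{thm:all}
Assume that $M$ bounds a convex body and has positive principal curvatures. Fix $E,\Theta\geqslant1$. There are $c,\delta_0,\Lambda_0>0$ such that, for $\delta\leqslant\delta_0$ and for every $C^2$ mass matrix, every stable and $\Theta$-regular instance of Algorithm~\ref{alg} satisfies
\[
\Cost(\Lambda_0,1/4)\geqslant c\,\delta^{-1/2}|\ln\delta|^{-1/4}.
\]
\end{theorem}

\begin{proof}
Constants may depend here on $E$ and $\Theta$. Let $R^2=2|\ln\delta|$ and $\mathcal T=\{V\leqslant R^2\}$. Fix $h$ and $q\in\mathcal T$. Put $Q=h^2D(q)$ and $\bar Q=h^2(D(q)+D(q'))/2$.

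\emph{A bound on the transition density.} The endpoint $q'$ determines $P=h\bar Q^{-1}\Delta$, and then $p$. By~\eqref{eq:GSV}, the Jacobian matrix of $q'\mapsto p$ is
\[
\bigl(I+B(q,P)^\T\bigr)\,h\bar Q^{-1}\,\bigl(I-B(q',P)\bigr).
\]
At a stable step, its determinant is at most $4^mh^m/\det\bar Q$ in absolute value. The conditional density of $p$ under $\mu$ is at most $h^{-m}\sqrt{\det Q}$. At a regular step, we claim that
\begin{equation}\label{eq:kernel}
\frac{\sqrt{\det Q}}{\det\bar Q}\lesssim\kappa(\Delta):=(\det Q)^{-1/2}\bigl(1+\Delta^\T Q^{-1}\Delta\bigr)^{-m/2}.
\end{equation}
Indeed $\bar Q\geqslant Q/2$, and $\Delta^\T\bar Q^{-1}\Delta=K(q,P)+K(q',P)\leqslant2\Theta$. Thus $\bar Q\gtrsim Q+\Delta\Delta^\T$, which gives~\eqref{eq:kernel} for $m=2$. For $m\geqslant3$, regularity also gives $\bar Q\lesssim Q$, so $\Delta^\T Q^{-1}\Delta\lesssim1$ and~\eqref{eq:kernel} follows again. By the area formula, the conditional probability that $p$ admits a stable and regular step ending in a set $\cY$ is at most $C\int_{\cY}\kappa(q'-q)\,\dd q'$.

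\emph{Rays cross the ridge quickly.} Take the square of the gauge of the convex body with respect to an interior point, and subtract $1$. The resulting function is $C^1$, strongly convex, and $O(R\delta)$ on $\mathcal T$. Let $\ell(t)$ be its value at $q+t\theta$, for a unit vector $\theta$. Suppose $\sigma^2\geqslant C_1R\delta$ with $C_1$ large. If $t\geqslant\sigma$ and $q+t\theta\in\mathcal T$, then
\[
\ell'(t)\geqslant\frac{\ell(t)-\ell(0)}t+ct\geqslant\frac{c\sigma}2 .
\]
As $\ell'$ is increasing, the set of such $t$ has length $O(R\delta/\sigma)$.

\emph{Conclusion.} For a positive definite matrix $J$, the integral of $(\theta^\T J\theta)^{-m/2}$ over the unit sphere is a constant times $(\det J)^{-1/2}$. We apply this to $J=I+\sigma^2Q^{-1}$. In polar coordinates around $q$,
\[
\int_{q'\in\mathcal T,\ \sigma\leqslant|\Delta|\leqslant2\sigma}\kappa(\Delta)\,\dd q'
\lesssim\sigma^{m-1}\frac{R\delta}\sigma\int_{|\theta|=1}\kappa(\sigma\theta)\,\dd\theta
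\asymp\frac{R\delta\,\sigma^{m-2}}{\sqrt{\det(Q+\sigma^2I)}}\leqslant\frac{R\delta}{\sigma^2}.
\]
Sum over dyadic shells, integrate in $q$, and apply Lemma~\ref{lem:law}. Since $\pi(\mathcal T^c)\lesssim\delta$, we obtain
\[
\mathfrak s\lesssim\delta+\int_0^\infty\min(1,R\delta/\sigma^2)\,\dd\sigma\lesssim\sqrt{R\delta},
\]
and Lemma~\ref{lem:speed} concludes the proof.
\end{proof}

\section{Construction of an optimal algorithm}\label{sec:upper}

We return to $G=G_\eps$, in any codimension. Section~\ref{sec:tuning} specifies the algorithm and states its cost. Section~\ref{sec:mixing} derives this bound from a description of long trajectories and a Poincar\'e inequality.

\subsection{Choice of the parameters}\label{sec:tuning}

Fix $\alpha\in(0,1)$ and set
\[
\eta=1/\lceil\delta^{-\alpha}\rceil,\qquad h=\eta\rho,\qquad L_j=\eta^{-j}\quad(0\leqslant j\leqslant J),
\]
where $J\leqslant1/\alpha$ is the largest integer such that $L_J\leqslant1/\rho$. The momentum is fully resampled at each iteration. We take $L=0$ with probability $1/2$, and otherwise $L$ is uniform in $\{L_0,\dots,L_J\}$. The solver returns the limits of the fixed-point iterations for $P$ and $q'$, started at $p$ and $q$. It fails if these limits do not exist or give a degenerate step.

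\begin{theorem}\label{thm:upper}
There is $c_0$, depending only on $M$, with the following property. For all $\alpha,\gamma\in(0,1)$ and $\Lambda\geqslant1$, there are $C,\delta_0>0$ such that, for $\delta\leqslant\delta_0$, $\eps\in[\delta^2,1]$ and $E\geqslant1$, the above algorithm satisfies
\[
\Cost(\Lambda,\gamma)\leqslant C\delta^{-4c_0\alpha}\max\left(\frac1{\sqrt\eps},\frac{\sqrt\eps}\delta\right).
\]
The same holds if the steps are tested for stability, for $r$-locality with $r>0$ fixed, and for $\Theta$-regularity with $\Theta$ fixed and large enough.
\end{theorem}

The algorithm thus belongs to the classes considered in Theorems~\ref{thm:lower} and~\ref{thm:all}. Since $\alpha$ is arbitrary, the exponents in both theorems are sharp. The implicit equations hide no polynomial cost: on bounded energy sets, each fixed-point iteration contracts by a factor $O(\delta^\alpha)$ in the coordinates of Section~\ref{sec:prooftraj}.

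\subsection{Long trajectories and mixing}\label{sec:mixing}

In this section and in Sections~\ref{sec:prooftraj} and~\ref{sec:proofpoinc}, the number $R\geqslant1$ is fixed, and constants may depend on $R$ and $\alpha$. We use the variables
\[
x=\pr(q),\qquad u=g(q)/\delta,\qquad v=\Pi p,\qquad\xi=\sqrt\eps\,\Gamma p,
\]
and the frequency $\omega=\sqrt\eps/\delta\geqslant1$ of the motion across the ridge. Note that $h\omega\leqslant\eta$. Under $\mu$ and given $q$, the vectors $v\in\ker N^\T$ and $\xi\in\R^k$ are independent centered Gaussians, with covariances comparable to the identity.

\begin{lemma}\label{lem:traj}
For every $R$, there is $R'$ such that the following holds for small $\delta$. Let $X_0\in\cK_R$, $L\leqslant1/\rho$ and $t=Lh$. Then $X_0\in\cB_{h,L}$, the trajectory stays in $\cK_{R'}$, and
\[
|H(X_L)-H(X_0)|\lesssim\eta,\qquad x_L=x_0+tv_0+O(t\eta),\qquad u_L=u_0+t\omega\xi_0+O\bigl(t\omega(\eta+t\omega)\bigr).
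\]
\end{lemma}

The positions form a $\pi$-reversible Markov chain, with Dirichlet form
\[
\cE(\psi)=\frac1{4(J+1)}\sum_{j=0}^J\cE_j(\psi),\qquad\cE_j(\psi)=\int\bigl(\psi(q_{L_j})-\psi(q_0)\bigr)^2\,\dd\nu_{h,L_j}.
\]
Let $\Omega_R$ be the set of positions near $M$ with $|u|\leqslant R$.

\begin{proposition}\label{prop:poinc}
There is $c_0$, depending only on $M$, such that for every $R$ and every bounded measurable $\psi$,
\[
\iint_{\Omega_R\times\Omega_R}\bigl(\psi(q)-\psi(q')\bigr)^2\,\pi(\dd q)\,\pi(\dd q')\lesssim\eta^{-4c_0}\cE(\psi).
\]
\end{proposition}

Lemma~\ref{lem:traj} says nothing about the density of the endpoint of a long trajectory. The proof of Proposition~\ref{prop:poinc} does not need it: a trajectory of length $L_j$ reaches a prescribed point up to an error which trajectories of length $L_{j-1}$ can correct. A density estimate is used only for $L=1$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
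We use the standard argument for weak Poincar\'e inequalities, see for instance~\cite{ALPW}. By~\eqref{eq:tails}, we can choose $R$ such that $\Lambda^2\pi(\Omega_R^c)\leqslant\gamma^2$ for all small $\delta$. Let $\psi_n\in[0,\Lambda]$ be the density of the position with respect to $\pi$ after $n$ iterations. Proposition~\ref{prop:poinc} gives
\[
\mathrm{Var}_\pi(\psi_n)\leqslant C\eta^{-4c_0}\cE(\psi_n)+\gamma^2 .
\]
The chain is reversible and lazy, so $\mathrm{Var}_\pi(\psi_n)-\mathrm{Var}_\pi(\psi_{n+1})\geqslant\cE(\psi_n)$. While the variance exceeds $2\gamma^2$, each iteration multiplies it by at most $1-c\eta^{4c_0}$. The total variation distance is at most half the square root of the variance. Hence $n(\Lambda,\gamma)\lesssim\eta^{-4c_0}$, and we conclude with $L\leqslant1/\rho$.
\end{proof}

\section{The example of the annulus}\label{sec:annulus}

Take $m=2$, $V_0=0$, $f=|q|^2-1$ and $g=|q|-1$, with $g$ smoothed near the origin. Let $e_r$ and $e_\theta$ be the radial and tangential unit vectors. Then $(1+\eps)G_\eps^{-1}=\eps I+e_\theta e_\theta^\T$. For $\delta^2=1/200$, this is the example of~\cite[Section~5.2]{LSS}. All three theorems apply to it.

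Here $A[\lambda]=\lambda e_\theta e_\theta^\T/|q|$, and the first equation in~\eqref{eq:mom} can be solved explicitly:
\[
(1+\eps)\lambda=\frac h2\,e_r\cdot p-\frac{h^2}4\,e_r\cdot\nabla V,\qquad
e_\theta\cdot a=\frac h2\,\frac{e_\theta\cdot p}{1-\lambda/|q|}.
\]
These formulas explain the two terms in~\eqref{eq:rho}. The radial momentum is typically of order $\eps^{-1/2}$. When $h\gg\sqrt\eps$, the denominator is thus typically at least of order $h/\sqrt\eps$, and the tangential half step is at most of order $\sqrt\eps$, however large $h$ is. A half step of length $\sigma\gg\sqrt\eps$ requires $\lambda$ to be within about $h/\sigma$ of $|q|$, an event of probability $O(\sqrt\eps/\sigma)$. On the other hand, the radial oscillations have frequency of order $\sqrt\eps/\delta$, which limits the useful time steps to $\delta/\sqrt\eps$.

A heavy normal mass slows down these oscillations, but it creates a large normal momentum whose direction turns along the ridge. The Fisher metric removes the first difficulty and creates a second one of the same size. The two are balanced at $\eps=\delta$.

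\section{Proofs of the technical results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:rare}}\label{sec:proofrare}

We show that a long step forces the quantity
\[
w(X)=\frac h2\Gamma p-\frac{h^2}{4\delta^2}F(q),\qquad F=\Gamma(\nabla f)f,
\]
to lie in a small set. This quantity depends only on the starting point. Write $\mu_R(\cY)=Z^{-1}|\cY\cap\cK_R|$.

\paragraph{Small ball estimates.}
The function $F$ vanishes on $M$ and its differential has rank $k$ there, uniformly in $\eps\in[0,1]$. We may therefore use the coordinates $x=\pr(q)$, $\hat u=F/\delta$, $v=\Pi p$ and $\xi=\sqrt\eps\,\Gamma p$. On $\cK_R$, the last three are $O(R)$. By~\eqref{eq:tails}, the measure $\mu_R$ has a bounded density in these coordinates, so its mass is $O(R^C)$. Moreover
\[
w=\frac h{2\sqrt\eps}\,\xi-\frac{h^2}{4\delta}\,\hat u .
\]
Integrating first in one component of $\xi$, or of $\hat u$, gives
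\begin{equation}\label{eq:ball}
\mu_R(|w|\leqslant\tau)\lesssim R^C\tau\min\left(\sqrt\eps/h,\ \delta/h^2\right).
\end{equation}
Let $\Sigma_q=\{\lambda\in\R^k:\det(I-W[\lambda])=0\}$. This is the zero set of a nonzero polynomial of degree at most $m$. The points of a ball of radius $R$ in $\R^k$ which are within distance $\tau$ of such a set have volume at most $C(k,m)\tau R^{k-1}$. This is obvious for $k=1$, and is proved in~\cite{Won} in general. Applying it to $\xi$, at fixed $q$, yields
\begin{equation}\label{eq:tube}
\mu_R\bigl(\dist(w,\Sigma_q)\leqslant\tau\bigr)\lesssim R^C\tau\sqrt\eps/h .
\end{equation}

\paragraph{Estimates valid for all the steps considered.}
We shall choose a constant $C_0$ depending only on the geometry, then large constants $C_1,C_2$, and finally a small $r_0$. We may assume $\sigma\geqslant C_1R\rho$, since otherwise the bound on the mass of $\mu_R$ suffices. Consider a step as in the definition of $\cS(\sigma)$. Then $s\geqslant C_1R\delta$, so the ratio $(R\delta+s^2)/s$ can be made as small as we wish.

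By~\eqref{eq:dl}, we have $|\lambda|\lesssim|\bar\lambda|+s^2$ and $|\bar\lambda|\lesssim|\lambda|+s^2$. The scalar product of~\eqref{eq:land} with $\bar\lambda$ gives
\begin{equation}\label{eq:coercive}
\eps|\bar\lambda|^2+|\widehat D^{1/2}\Xi\bar\lambda|^2\lesssim|\bar\lambda|(R\delta+s^3).
\end{equation}
Together with~\eqref{eq:basic},~\eqref{eq:da} and $|a|\geqslant s/2$, this implies
\begin{equation}\label{eq:a}
|(I-\Pi)a|\lesssim\eps|\lambda|\lesssim R\delta+s^2,\qquad|\Pi a|\geqslant s/4,\qquad|a|\lesssim s(1+|\lambda|).
\end{equation}
Now apply $\Pi$ and $\Gamma$ to the first equation in~\eqref{eq:mom}, and note that $\Gamma(a+N\lambda)=\lambda$. By~\eqref{eq:force},
\begin{align}
|(I-W[\lambda])\Pi a|&\lesssim R^2h(1+h)+|\lambda|(R\delta+s^2),\label{eq:tan}\\
|w-\lambda|&\lesssim|\lambda||a|+h^2.\label{eq:nor}
\end{align}
We shall also use the implication
\begin{equation}\label{eq:implic}
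\eps\lesssim R\delta\quad\Longrightarrow\quad\sqrt\eps\lesssim R\rho .
\end{equation}

In case (B), the vector $\lambda$ is bounded. Indeed, differentiate $q\mapsto\frac h2D(q)P$ and use $DN=\eps\Gamma^\T$. This gives $B(q,P)=-DA[\lambda]+O(|a|)$. Since $\Pi D^{1/2}=\Pi$, we have, in the Frobenius norm,
\[
\tr\bigl((DA[\lambda])^2\bigr)=\|D^{1/2}A[\lambda]D^{1/2}\|^2\geqslant\|W[\lambda]\|^2\geqslant c|\lambda|^2 .
\]
Stability implies $|\tr(B^2)|\leqslant m$. Hence $|\lambda|\lesssim1+|a|\lesssim1+s|\lambda|$, and $|\lambda|\leqslant C_0$ for $r_0$ small.

In case (A), we choose $C_0\geqslant1$ so that $|(I-W[\lambda])\Pi a|\geqslant c|\lambda||\Pi a|$ whenever $|\lambda|>C_0$. We now split $\cS(\sigma)$ into four parts, and bound the measure of each by $CR^C\rho/\sigma$.

\paragraph{First part: $|\lambda|>C_0$.}
We are in case (A). Since $N^\T\Delta=g(q')-g(q)+O(s^2)$, we have $|(I-\Pi)\Delta|\lesssim R\delta+s^2$. Thus
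\[
|\widehat D^{1/2}\Xi|\geqslant|\widehat\Pi\,\Xi|\geqslant|W[1]\Pi\Delta|-C(R\delta+s^2)\geqslant cs .
\]
By~\eqref{eq:coercive}, $|\lambda|\lesssim R\delta/(\eps+s^2)+s$, and the last term can be dropped because $|\lambda|>1$. Consequently $\eps\lesssim R\delta$ and $|a|\lesssim s+R\delta/s\lesssim1$. The left-hand side of~\eqref{eq:tan} is at least $c|\lambda|s$, so it absorbs the last term on the right. With~\eqref{eq:nor}, we get
\[
|w|\lesssim|\lambda|+h^2\lesssim R^2h(1+h)/\sigma .
\]
By~\eqref{eq:ball}, this part has measure at most $CR^C(\sqrt\eps+\delta)/\sigma$. We conclude by~\eqref{eq:implic}.

\paragraph{Second part: $|\lambda|\leqslant C_0$ and $h>1$.}
By~\eqref{eq:nor}, $|w|\lesssim h^2$. By~\eqref{eq:ball}, the measure is at most $CR^C\delta$.

\paragraph{Third part: $|\lambda|\leqslant C_0$, $h\leqslant1$ and $s\leqslant C_2R^2h$.}
This part is empty unless $1/h\lesssim R^2/\sigma$. Since $|w|\lesssim1$, its measure is at most $CR^C\min(\sqrt\eps/h,\delta/h^2)$. This is at most $CR^C\rho/h$ if $\eps\leqslant\delta$ or if $h\geqslant\sqrt\eps$, which suffices.

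In the remaining situation, $\rho=\delta/\sqrt\eps$ and $h<\sqrt\eps$. Then~\eqref{eq:coercive} and~\eqref{eq:nor} give
\[
|w|\lesssim(R\delta+s^3)/\eps+s^2+h^2\lesssim R^6(\delta/\eps+h).
\]
By~\eqref{eq:ball}, the measure is at most $CR^C(\rho^2/h^2+\delta/h)$. This suffices because $\delta\leqslant\rho\leqslant\sigma$.

\paragraph{Fourth part: $|\lambda|\leqslant C_0$, $h\leqslant1$ and $s>C_2R^2h$.}
By~\eqref{eq:a} and~\eqref{eq:tan}, the symmetric matrix $W[\lambda]$ has an eigenvalue $\vartheta$ such that
\begin{equation}\label{eq:eigen}
|\vartheta-1|\lesssim(R^2h+R\delta+s^2)/s .
\end{equation}
Our choice of constants makes the right-hand side small. We may thus assume $|\vartheta-1|\leqslant1/2$, so that $|\lambda|\geqslant c$, and also $|W[\lambda]\Pi a|\geqslant s/8$.

We first show that the step is short. We have $2a=\Delta+(a-a')$ and $\Pi A[\lambda]\Delta=\widehat\Pi\,\Xi\bar\lambda+O(s^2)$. Using~\eqref{eq:da},~\eqref{eq:coercive} and~\eqref{eq:a},
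\[
s\lesssim|W[\lambda]\Pi a|\lesssim|\widehat D^{1/2}\Xi\bar\lambda|+R\delta+s^2\lesssim(R\delta+s^3)^{1/2}+R\delta+s^2 .
\]
Hence $s^2\lesssim R\delta$. By~\eqref{eq:a} and $|\lambda|\geqslant c$, it follows that $\eps\lesssim R\delta$.

Since $h\leqslant s\leqslant r_0$, estimate~\eqref{eq:nor} gives $|w-\lambda|\lesssim s$, so $|w|\geqslant c/2$. On $\cK_R$ we also have $|w|\lesssim Rh/\sqrt\eps+Rh^2/\delta\lesssim Rh/\delta$. Therefore $\delta\lesssim Rh$. Both $s$ and the right-hand side of~\eqref{eq:eigen} are then $O(R^2h/s)$. Since $\lambda/\vartheta\in\Sigma_q$, we obtain
\[
\dist(w,\Sigma_q)\lesssim R^2h/\sigma .
\]
By~\eqref{eq:tube} and~\eqref{eq:implic}, this part has measure at most $CR^C\rho/\sigma$.\qed

\subsection{Proof of Lemma~\ref{lem:traj}}\label{sec:prooftraj}

\paragraph{Local coordinates.}
Fix $(q,p)\in\cK_R$. With $\Pi=\Pi(q)$, define
\[
T=\rho\bigl(\Pi+\sqrt\eps\,(I-\Pi)\bigr),\qquad\widetilde H(y,\zeta)=H(q+Ty,\ \rho T^{-1}\zeta).
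\]
This affine change of variables turns the GSV equations for $H$ with time step $h$ into those for $\widetilde H$ with time step $\eta$. It does the same for the fixed-point iterations. The point $(q,p)$ has coordinates $(0,\zeta)$, with $|\zeta|\lesssim1$ by~\eqref{eq:decomp}.

We claim that, for a fixed $c_1>0$, each derivative of $\widetilde H$ is bounded uniformly in $\delta$, $\eps$ and $q$, for $|y|\leqslant c_1$ and $\zeta$ in a bounded set. Let
\[
\tilde g(y)=\frac{g(q+Ty)-g(q)}{\rho\sqrt\eps}.
\]
Then $\nabla\tilde g(0)=N(q)$. The derivatives of order $i\geqslant2$ of $\tilde g$ are $O(\rho^{i-1}/\sqrt\eps)$, which is $O(1)$ because $\rho\leqslant\sqrt\eps$. The new mass matrix is
\[
\widetilde G=\Pi+\eps(I-\Pi)+\nabla\tilde g\,\nabla\tilde g^\T .
\]
It has bounded derivatives and is uniformly positive definite at $0$, hence also for $|y|\leqslant c_1$. Near $M$, the function $f$ is the product of a smooth matrix with $g$, and
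\[
\frac{g(q+Ty)}\delta=\frac{g(q)}\delta+\frac{\rho\sqrt\eps}\delta\,\tilde g(y).
\]
Since $\rho\sqrt\eps\leqslant\delta$, the potential also has bounded derivatives. This proves the claim.

\paragraph{One step.}
In these coordinates, the two fixed-point maps are contractions with ratio $O(\eta)$, respectively on the unit ball centered at $\zeta$ and on $\{|y|\leqslant c_1\}$. The solver returns the unique step in these balls, and
\begin{equation}\label{eq:chartstep}
\zeta_{1/2}=\zeta+O(\eta),\qquad y'=\eta\,\widetilde G(0)^{-1}\zeta+O(\eta^2),\qquad\zeta'=\zeta+O(\eta).
\end{equation}
The same argument, started from $(y',-\zeta')$, shows that the check is passed. The step is stable, has length $O(h)$, and is $\Theta$-regular for some $\Theta=\Theta(R)$.

\paragraph{Energy conservation.}
We use the following result of backward error analysis~\cite[Sections~IX.1, IX.3 and~IX.10]{HLW}. For each $r$, the GSV scheme has a modified Hamiltonian $H^{[r]}=H+\sum_{i=1}^{r-1}h^iH_{i+1}$ which changes by $O(h^{r+1})$ over one step. The constant depends only on bounds for finitely many derivatives of $H$ near the step. Each $H_{i+1}$ is a universal linear combination of contractions of derivatives of $H$, with $i$ pairings of a $q$-derivative with a $p$-derivative.

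Our change of variables multiplies each pairing by $\rho$, so $h^iH_{i+1}=\eta^i\widetilde H_{i+1}$. Thus, on $\cK_R$, the single function $H^{[r]}$ differs from $H$ by $O(\eta)$ and changes by $O(\eta^{r+1})$ over a step. Choose $r\geqslant1/\alpha$, so that $L\eta^{r+1}\leqslant\eta^{r+1}/\delta\leqslant\eta$.

Let $C_*$ bound $|U-V|$ near $M$, and set $R'^2=R^2+2C_*+1$. We apply the above on a fixed sublevel set larger than $\cK_{R'}$. By induction on $j\leqslant L$, we get $X_j\in\cK_{R'}$ and $|H(X_j)-H(X_0)|\lesssim\eta$. In particular, $X_0\in\cB_{h,L}$.

\paragraph{Motion along and across the ridge.}
We claim that each step of the trajectory satisfies
\begin{equation}\label{eq:slow}
\begin{aligned}
x'-x&=hv+O(h\eta),&\qquad v'-v&=O(h),\\
u'-u&=h\omega\xi+O(h\omega\eta),&\qquad\xi'-\xi&=O(h\omega).
\end{aligned}
\end{equation}
Summing over the steps and using $t\leqslant\eta$ then proves the lemma.

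By~\eqref{eq:chartstep}, $\Delta=hDp+O(h\eta)$. The differential of $\pr$ at $q$ is $\Pi+O(\delta)$, and $\Pi D=\Pi$. This gives the estimate on $x$. Next, $u'-u=\rho\omega\,\tilde g(y')$, and $\tilde g(y')=\eta\xi+O(\eta^2)$ by~\eqref{eq:chartstep} and~\eqref{eq:decomp}. This gives the estimate on $u$.

For the momenta we use Lemma~\ref{lem:frame}, with $s,|a|,|a'|\lesssim h$ and $|\lambda|,|\lambda'|\lesssim h/\sqrt\eps\leqslant1$. Projecting the two equations in~\eqref{eq:mom} by $\Pi$ and $\Pi'$, and using~\eqref{eq:force} and~\eqref{eq:dl}, we find
\[
\tfrac h2(v-v')=\Pi(a-a')-\Pi A[\lambda]\Delta+O(h^2).
\]
By~\eqref{eq:da}, $\Pi(a-a')=\widehat\Pi\,\Xi\bar\lambda+O(h^2)=\Pi A[\lambda]\Delta+O(h^2)$. The leading terms cancel, so $v'-v=O(h)$. Finally, applying $\Gamma$ to~\eqref{eq:mom} gives
\[
\frac{h}{2\sqrt\eps}\,\xi=\lambda+O(h|\lambda|+h^2/\delta),
\]
and similarly at $q'$. With~\eqref{eq:dl}, this yields $|\xi'-\xi|\lesssim h+h\omega\lesssim h\omega$.\qed

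\begin{remark}
The lemma also holds for the Euclidean mass $G=I$, with $\rho=\delta$, $\omega=1/\delta$, $T=\delta I$ and $\xi=N^\T p$. The two momentum estimates in~\eqref{eq:slow} then follow directly from $p'-p=-\frac h2(\nabla V+\nabla V')$. The rest of the proof of Theorem~\ref{thm:upper} is unchanged, so Euclidean HMC has cost at most $\delta^{-1-o(1)}$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:poinc}}\label{sec:proofpoinc}

The coordinates $(x,u)$ identify $\Omega_R$ with the product of $M$ and a ball of $\R^k$. Let $\fm$ be the product of the Riemannian volume of $M$ and of $\dd u$. On $\Omega_R$, one has $\pi\asymp\fm$. With $\mathsf d_M$ the geodesic distance on $M$, set
\[
\mathsf d(q,q')=\max\bigl(\mathsf d_M(x,x'),\ |u-u'|/\omega\bigr).
\]
The space $(\Omega_R,\mathsf d)$ has midpoints. Its balls of radius $t$ have $\fm$-measure comparable to
\[
b_R(t)=\min(t,1)^{m-k}\min(\omega t,R)^k,
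\]
with constants which depend only on $M$. Define
\[
\cQ_R(t)=\frac1{b_R(t)}\iint_{\Omega_R\times\Omega_R}\mathbf 1_{\mathsf d(q,q')\leqslant t}\,\bigl(\psi(q)-\psi(q')\bigr)^2\,\fm(\dd q)\,\fm(\dd q').
\]

\paragraph{Two comparison estimates.}
If $\mathsf d(q,q')\leqslant3t/2$, the ball of radius $t/4$ centered at a midpoint is within distance $t$ of both $q$ and $q'$. Insert a uniform point of this ball between $q$ and $q'$, and integrate. This gives $\cQ_R(\kappa t)\leqslant C\cQ_R(t)$ for $1\leqslant\kappa\leqslant3/2$. By iteration,
\begin{equation}\label{eq:double}
\cQ_R(\kappa t)\leqslant C\kappa^{c_0}\cQ_R(t),\qquad\kappa\geqslant1,
\end{equation}
where $C$ and $c_0$ depend only on $M$, and in particular not on $R$.

Next, let $q,q'$ be random points of $\Omega_R$. Suppose that each has a bounded density with respect to $\fm$, and that $\mathsf d(q,q')\leqslant t$. Let $q''$ be uniform in the ball of radius $t$ centered at $q$. The pairs $(q,q'')$ and $(q',q'')$ have densities $O(1/b_R(t))$, and their two points are at distance at most $2t$. Therefore
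\begin{equation}\label{eq:couple}
\mathbb E\bigl(\psi(q)-\psi(q')\bigr)^2\lesssim\cQ_R(2t)\lesssim\cQ_R(t).
\end{equation}

\paragraph{The smallest scale.}
We show that
\begin{equation}\label{eq:base}
\cQ_R(h)\lesssim\cE_0(\psi).
\end{equation}
Let $q,q'\in\Omega_R$ with $\mathsf d(q,q')\leqslant h$. Then $|\Delta|\lesssim h$ and $|N^\T\Delta|\lesssim h\sqrt\eps+h^2\lesssim h\sqrt\eps$. In the coordinates of Section~\ref{sec:prooftraj} centered at $q$, the vector $z=y'/\eta$ is thus bounded. Moreover $\fm(\dd q')\asymp b_R(h)\,\dd z$.

The GSV equations determine the initial momentum $\zeta$ from $z$, and $\zeta=\widetilde G(0)z+O(\eta)$ in the $C^1$ norm on bounded balls. The map $z\mapsto\zeta$ is therefore bi-Lipschitz. By the uniqueness established in Section~\ref{sec:prooftraj}, the solver started with this momentum returns $q'$. The move is accepted with probability at least $1/2$, and the Gaussian density of $\zeta$ is bounded below on bounded sets. This proves~\eqref{eq:base}.

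\paragraph{From one scale to the next.}
Let $t_j=hL_j$, so that $t_{j-1}=\eta t_j$ and $\eta^2<t_J\leqslant\eta$. Call $j\geqslant1$ \emph{good} if $t_j\omega\leqslant\eta$ or $t_j\omega\geqslant1/\eta$. At most two indices are not good. We claim that, for every $R$, there is $R''$ such that
\begin{equation}\label{eq:rec}
\cQ_R(t_j)\lesssim\cE_j(\psi)+\cQ_{R''}(t_{j-1})\qquad\text{for good }j.
\end{equation}

Let $t=t_j$. Draw $(q,q')$ according to $\fm\otimes\fm$, restricted to the pairs of $\Omega_R$ at distance at most $t$ and normalized. Both marginals have bounded densities. Give $q$ the momentum defined by
\[
v=\Pi(q)\frac{x'-x}t,\qquad\xi=\frac{u'-u}{\min(t\omega,1)} .
\]
These vectors are bounded. Recall that $t\leqslant\eta$ and that $\Pi(q)$ is within $O(\delta)$ of the projector onto $T_xM$. For fixed $q$, the map $q'\mapsto(v,\xi)$ is thus injective, with Jacobian comparable to $1/b_R(t)$. The law of the resulting point $X_0$ is bounded by $C\mu$, and is supported in a fixed set $\cK_{R_1}$. By Lemma~\ref{lem:traj}, it is bounded by $C\nu_{h,L_j}$.

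Let $\hat q$ be the endpoint of the trajectory of length $L_j$ issued from $X_0$. We have just shown that
\[
\mathbb E\bigl(\psi(q)-\psi(\hat q)\bigr)^2\lesssim\cE_j(\psi).
\]
By Lemmas~\ref{lem:law} and~\ref{lem:traj}, the point $\hat q$ lies in a fixed set $\Omega_{R''}\supset\Omega_R$ and has a bounded density with respect to $\fm$. Since $tv=x'-x+O(t^2+t\delta)$, Lemma~\ref{lem:traj} gives $\mathsf d_M(\hat x,x')\lesssim t\eta$. If $t\omega\leqslant\eta$, it also gives $|\hat u-u'|/\omega\lesssim t\eta$. If $t\omega\geqslant1/\eta$, then $|\hat u-u'|/\omega\lesssim1/\omega\leqslant t\eta$. In both cases $\mathsf d(\hat q,q')\lesssim t_{j-1}$. By~\eqref{eq:couple} and~\eqref{eq:double},
\[
\mathbb E\bigl(\psi(\hat q)-\psi(q')\bigr)^2\lesssim\cQ_{R''}(t_{j-1}).
\]
Since $\cQ_R(t)\asymp\mathbb E(\psi(q)-\psi(q'))^2$, this proves~\eqref{eq:rec}.

\paragraph{Conclusion.}
The diameter of $\Omega_R$ is bounded and $t_J>\eta^2$. By~\eqref{eq:double}, the integral in Proposition~\ref{prop:poinc} is at most $C\eta^{-2c_0}\cQ_R(t_J)$. We descend from $j=J$ to $j=0$, using~\eqref{eq:rec} at the good indices and~\eqref{eq:double} at the other ones, of which there are at most two. There are at most $1/\alpha$ levels, so the radii and the constants remain bounded independently of $\delta$. Ending with~\eqref{eq:base}, we obtain $\cQ_R(t_J)\lesssim\eta^{-2c_0}\sum_j\cE_j(\psi)$, which proves the proposition.\qed

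\end{document}
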